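\documentclass[prx,notitlepage,twocolumn,floatfix,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}[1]{#1^{(N)}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Precision Bound for Homodyne Classical Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homodyne shadows estimate the state of an optical mode by averaging
matrices of pattern functions over quadrature measurements at random phases.
Gandhari, Albert, Gerrits, Taylor and Gullans showed that
$\mathcal{O}(N^{13/3}\log N)$ measurements suffice to estimate the density
matrix on the first $N$ Fock states. Their proof rests on Airy-type asymptotics
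for the pattern functions and on the matrix Bernstein inequality.
We give a proof that needs neither. In the representation conjugate to the
measured quadrature, a snapshot is the truncation of an integral operator whose
kernel has modulus $|p-q|/2$. One elementary integral bounds its
Hilbert--Schmidt norm by $9N$, and scalar concentration does the rest.
The argument has explicit constants and improves the count to
$\mathcal{O}(N^2)$ in operator norm and to the optimal $\mathcal{O}(N^3)$ in
trace norm.
\end{abstract}
\maketitle

\section{Introduction}

Homodyne tomography is a standard way to determine the quantum state of
light~\cite{LR}, and its cost is the number of measurements needed for a given
precision. The classical-shadow framework~\cite{HKP} offers a way to bound this
number. Each outcome is converted into a matrix, called a snapshot, whose mean
is the unknown state, and one asks how quickly the average of the snapshots
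converges.

Gandhari \textit{et al.}~\cite[Theorem III.1]{GAGTG} answered this question for
the $N\times N$ Fock-basis block of an arbitrary single-mode state. They proved
that, for some constant $C_1$, a homodyne shadow built from
\begin{equation}\label{eq:old}
 T\geq\frac{2C_1N^{13/3}}{\epsilon^2}\log\frac{2N}{\delta}
\end{equation}
measurements is within $\epsilon$ of that block with probability at least
$1-\delta$. Their theorem is stated in operator norm, and their argument also
yields it in trace norm. In this paper we give a short proof of both versions,
for the same estimator and with no assumption on the state.

The difficulty lies in bounding one snapshot. Its entries are the pattern
functions $f_{mn}$, up to phases, and Ref.~\cite{GAGTG} relies on the estimate
$\sum_{m,n<N}\sup_x f_{mn}(x)^2=\mathcal{O}(N^{7/3})$ of Gill and
Gu\c{t}\u{a}~\cite[Lemma 3.1]{GG}. That estimate comes from Plancherel--Rotach
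asymptotics for both the normalizable and the non-normalizable oscillator
wavefunctions, in the oscillatory, turning-point and forbidden regions. Gill and
Gu\c{t}\u{a} combined it with Hoeffding's inequality to control the
Hilbert--Schmidt error. Theirs is the earlier argument closest to ours, and we
follow it in using this norm and scalar concentration.

Aubry, Butucea and Meziani~\cite[Lemma 4]{ABM} studied the same sum through the
Fourier transforms of the $f_{mn}$, obtaining $\mathcal{O}(N^{10/3})$ from
uniform bounds on Laguerre functions. Becker \textit{et al.}~\cite{BDLR} derived
polynomial sample bounds from characteristic functions and the matrix Bernstein
inequality. Yang, Sun and Zhou~\cite{YSZ} report an $\mathcal{O}(N^4)$ variance
bound for a different estimator, designed for binned data. Recent applications
of pattern-function shadows~\cite{STK,Wang} continue to use the $N^{7/3}$
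estimate.

Our simplification is to bound the snapshot as a whole, without estimating any
of its entries. Only the supremum over $x$ of $\sum_{m,n<N}f_{mn}(x)^2$ is
needed. This sum is a squared Hilbert--Schmidt norm, so it can be examined in any
representation, and in the one conjugate to the measured quadrature no special
functions appear. Table~\ref{tab} compares the arguments.

\begin{table*}[t]
\centering
\begin{tabular}{|c c c c|}
\hline
Argument & Bound on one snapshot & Concentration & Samples in trace norm\\
\hline\hline
Gandhari \textit{et al.}~\cite{GAGTG} & Quoted from Ref.~\cite{GG}
 & Matrix Bernstein & $N^{13/3}\log N$\\
Gill and Gu\c{t}\u{a}~\cite{GG} & Plancherel--Rotach asymptotics
 & Scalar & $N^{10/3}\log N$\\
This paper & Integral of a rational function & Scalar & $N^3$\\
\hline
\end{tabular}
\caption{Ingredients of three analyses of the same estimator, and the resulting
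scaling at fixed $\epsilon$ and $\delta$. The scaling in the second row is
obtained by converting the Hilbert--Schmidt bound of Ref.~\cite{GG} to trace
norm.}
\label{tab}
\end{table*}

Section~\ref{sec:general} records a standard concentration lemma for bounded
snapshots. Section~\ref{sec:homodyne} bounds the homodyne snapshot and proves
the theorem. We extend it to several modes in Sec.~\ref{sec:multi} and close in
Sec.~\ref{sec:outlook}. Appendix~\ref{app} checks the classical fact that the two
usual definitions of the pattern functions agree.

\section{Bounded Shadows: General Case}\label{sec:general}

We write $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator,
Hilbert--Schmidt and trace norms. For a $d\times d$ matrix $A$,
\begin{equation}\label{eq:norms}
 \|A\|_\infty\leq\|A\|_2,\qquad \|A\|_1\leq\sqrt d\,\|A\|_2 .
\end{equation}

Our only probabilistic tool is the bounded-differences
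inequality~\cite{McDiarmid}. If a real function $g$ of $T$ independent variables
changes by at most $c$ when any one variable is changed, then
$\Pr(g>\E g+u)\leq e^{-2u^2/(Tc^2)}$ for all $u>0$. The following consequence is
well known~\cite[Ch.~6]{BLM}.

\begin{lemma}\label{lem:conc}
Let $\sigma_T$ be the average of independent copies $S_1,\dots,S_T$ of a random
matrix $S$ with $\|S\|_2\leq R$, and let $\delta\in(0,1)$. With probability at
least $1-\delta$,
\[
 \|\sigma_T-\E S\|_2\leq 2R\sqrt{\log(2/\delta)/T}.
\]
\end{lemma}
\begin{proof}
Put $g=\|\sigma_T-\E S\|_2$. By independence,
$\E g^2=\E\|S-\E S\|_2^2/T\leq R^2/T$, so $\E g\leq R/\sqrt T$. Changing one
$S_i$ changes $g$ by at most $2R/T$. Hence, with probability at least $1-\delta$,
\[
 g\leq\frac{R}{\sqrt T}\left(1+\sqrt{2\log(1/\delta)}\right).
\]
The square of the last factor is at most
$2+4\log(1/\delta)\leq4\log(2/\delta)$.
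\end{proof}

\section{Application to Homodyne Shadows}\label{sec:homodyne}

Consider a mode with $[a,a^\dagger]=1$, Fock states $|n\rangle$ and quadratures
$X_\theta=(ae^{-i\theta}+a^\dagger e^{i\theta})/\sqrt2$. Let
$P_N=\sum_{n<N}|n\rangle\langle n|$. The target is the block
$\N{\rho}=P_N\rho P_N$ of a state $\rho$.

In each round we draw $\theta$ uniformly from $[0,\pi)$, measure $X_\theta$ on a
fresh copy of $\rho$, and obtain an outcome $x$. The snapshot is the truncation
of the reconstruction kernel of D'Ariano and coworkers~\cite{DMP,DLP} (see also
Eqs.~(3) and (15)--(17) of the arXiv version of Ref.~\cite{AGG}),
\begin{equation}\label{eq:F}
 \N{F}(x,\theta)=\frac12\int_{\mathbb R}dt\,|t|\,e^{-itx}\,
 P_Ne^{itX_\theta}P_N .
\end{equation}
The integral converges absolutely, because $\langle m|e^{itX_\theta}|n\rangle$
is $e^{i(m-n)\theta}$ times the Fourier transform of a product of two Hermite
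functions. The entries of $\N{F}$ are $e^{i(m-n)\theta}f_{mn}(x)$, so this is the
snapshot used in Ref.~\cite{GAGTG} (Appendix~\ref{app}). The homodyne shadow of
size $T$ is
\begin{equation}\label{eq:shadow}
 \N{\sigma_T}=\frac1T\sum_{i=1}^T\N{F}(x_i,\theta_i).
\end{equation}

We recall why it is unbiased. For trace-class $A$, put
$\chi_A(t,\theta)=\Tr(Ae^{itX_\theta})$. The Plancherel identity for
characteristic functions~\cite[Ch.~5]{Holevo} reads, in polar coordinates,
\[
 \frac1{2\pi}\int_0^\pi d\theta\int_{\mathbb R}dt\,|t|\,
 \overline{\chi_A}\,\chi_B=\Tr(A^\dagger B).
\]
The Born rule gives $\E[e^{-itx}\,|\,\theta]=\overline{\chi_\rho(t,\theta)}$. By
Fubini's theorem, $\E\langle m|\N{F}|n\rangle$ is therefore the left-hand side
with $A=\rho$ and $B=|n\rangle\langle m|$, for $m,n<N$. Thus
\begin{equation}\label{eq:mean}
 \E\,\N{F}=\N{\rho}.
\end{equation}

The next lemma is the new step. It applies to Eq.~\eqref{eq:F} a familiar device
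of operator theory: divide a kernel by weights that make it square integrable,
and bound the weights separately.

\begin{lemma}\label{lem:snapshot}
For all $N\geq1$, $x$ and $\theta$,
\[
 \|\N{F}(x,\theta)\|_2^2\leq8\pi^2N^2 .
\]
\end{lemma}
\begin{proof}
Let $Y=X_{\theta+\pi/2}$, so that $[X_\theta,Y]=i$. In the representation where
$Y$ is multiplication by $p$, the operator $e^{itX_\theta}$ is the shift
$v(p)\mapsto v(p-t)$. Vectors $u,v$ in the range of $P_N$ are Schwartz functions
of $p$, and substituting $t=p-q$ in Eq.~\eqref{eq:F} gives
\[
 \langle u|\N{F}|v\rangle=\iint dp\,dq\;\overline{u(p)}\,
 \frac{|p-q|}{2}\,e^{-ix(p-q)}\,v(q).
\]
Put $s=2N$, and multiply and divide the integrand by $(s+p^2)(s+q^2)$. This shows
that
\begin{equation}\label{eq:factor}
 \N{F}=W^\dagger KW,\qquad W=(s+Y^2)P_N,
\end{equation}
where $K$ is the integral operator with kernel
\[
 K(p,q)=\frac{|p-q|\,e^{-ix(p-q)}}{2(s+p^2)(s+q^2)}.
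\]
In $\|K\|_2^2=\iint|K(p,q)|^2\,dp\,dq$, expand $(p-q)^2$. The cross term is odd
in $p$ and integrates to zero, leaving
\begin{align*}
 \|K\|_2^2&=\frac12\int\frac{p^2\,dp}{(s+p^2)^2}\int\frac{dq}{(s+q^2)^2}\\
 &=\frac12\cdot\frac{\pi}{2s^{1/2}}\cdot\frac{\pi}{2s^{3/2}}
 =\frac{\pi^2}{8s^2}.
\end{align*}
Next, $2Y^2=aa^\dagger+a^\dagger a-e^{-2i\theta}a^2-e^{2i\theta}a^{\dagger2}$.
On the range of $P_N$, these four terms have norms at most $N$, $N-1$, $N-1$ and
$N+1$. Hence $\|Y^2P_N\|_\infty\leq s$ and $\|W\|_\infty\leq2s$. By
Eq.~\eqref{eq:factor},
\[
 \|\N{F}\|_2^2\leq\|W\|_\infty^4\|K\|_2^2\leq2\pi^2s^2=8\pi^2N^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho$ be any single-mode state, $N\geq1$ and $\epsilon,\delta\in(0,1)$. Put
\[
 T_0=\frac{32\pi^2N^2}{\epsilon^2}\log\frac2\delta .
\]
The homodyne shadow~\eqref{eq:shadow} satisfies
\begin{align*}
 \Pr\big(\|\N{\sigma_T}-\N{\rho}\|_\infty\leq\epsilon\big)&\geq1-\delta
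 &&\text{if }T\geq T_0,\\
 \Pr\big(\|\N{\sigma_T}-\N{\rho}\|_1\leq\epsilon\big)&\geq1-\delta
 &&\text{if }T\geq NT_0.
\end{align*}
In particular, both conclusions hold under condition~\eqref{eq:old} with
$C_1=16\pi^2$.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:mean} and Lemmas~\ref{lem:conc} and~\ref{lem:snapshot}, with
probability at least $1-\delta$,
\[
 \|\N{\sigma_T}-\N{\rho}\|_2^2\leq\frac{32\pi^2N^2}{T}\log\frac2\delta
 =\frac{\epsilon^2T_0}{T}.
\]
Both bounds follow from Eq.~\eqref{eq:norms} with $d=N$. The last claim holds
because $N^{13/3}\log(2N/\delta)\geq N^3\log(2/\delta)$.
\end{proof}

This proves the theorem of Ref.~\cite{GAGTG}, with a smaller power of $N$ and no
factor of $\log N$.

The trace-norm count is of the best possible order. For $N$ large and $\epsilon$
small, any protocol that measures one copy at a time needs
$\Omega(N^3/\epsilon^2)$ copies to learn an arbitrary $N$-dimensional state to
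trace-norm error $\epsilon$ with high constant probability. This holds for fixed
measurements~\cite{HHJWY} and for adaptive ones~\cite{CHLLS}. For states
supported on the range of $P_N$, homodyne tomography is such a protocol. We make
no claim that $N^2$ is optimal for the operator norm.

\section{Multimode Shadows}\label{sec:multi}

For a state $\rho$ of $M$ modes, each round measures every mode at its own
independent uniform phase, as in Refs.~\cite{GAGTG,BDLR}. Given a set $J$ of
modes, let $\N{\sigma_{T,J}}$ be the average over $T$ rounds of
$\bigotimes_{j\in J}\N{F}(x^j,\theta^j)$. Let $\N{\rho_J}$ be the reduced state
on $J$, truncated by $P_N$ in each mode.

\begin{corollary}
Let $\rho$ be any $M$-mode state, $1\leq k\leq M$ and $\epsilon,\delta\in(0,1)$.
If
\[
 T\geq\frac{4(8\pi^2N^3)^k}{\epsilon^2}\log\frac{2M^k}{\delta},
\]
then with probability at least $1-\delta$, every set $J$ of $k$ modes satisfies
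$\|\N{\sigma_{T,J}}-\N{\rho_J}\|_1\leq\epsilon$.
\end{corollary}
\begin{proof}
The Hilbert--Schmidt norm is multiplicative under tensor products, so each
snapshot has squared norm at most $(8\pi^2N^2)^k$. Its mean is therefore a
trace-norm continuous linear function of $\rho$. By Eq.~\eqref{eq:mean}, the mean
equals $\N{\rho_J}$ for product states. Their span is dense in the trace class,
so the equality holds for all states. Now apply Lemma~\ref{lem:conc} with failure
probability $\delta/M^k$, Eq.~\eqref{eq:norms} with $d=N^k$, and a union bound
over $J$.
\end{proof}

The bound is the same for entangled states as for product states.

\section{Outlook and Conclusions}\label{sec:outlook}

We have reduced the precision bound for homodyne shadows to the
factorization~\eqref{eq:factor}. The photon-number cutoff enters the snapshot
bound only through $\|Y^2P_N\|_\infty\leq2N$, which explains why the detailed
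shape of the Fock wavefunctions plays no role.

Like the theorem of Ref.~\cite{GAGTG}, our result assumes ideal detectors.
Correcting for loss multiplies the integrand of Eq.~\eqref{eq:F} by a growing
Gaussian~\cite{ABM}, which polynomial weights cannot absorb. It would be
interesting to know whether other weights give sharp bounds in that setting.

\appendix
\section{The Two Forms of the Pattern Functions}\label{app}

Let $\psi_n$ be the real wavefunction of $|n\rangle$. Reference~\cite{GAGTG}
writes the entries of the snapshot as $e^{i(m-n)\theta}f_{mn}(x)$, where
$f_{mn}=f_{nm}=(\psi_m\phi_n)'$ for $m\leq n$. Here $\phi_n$ is the standard
non-normalizable solution of $g''=(x^2-2n-1)g$. It has parity opposite to
$\psi_n$ and, for phase density $1/\pi$, is normalized by
$\psi_n\phi_n'-\psi_n'\phi_n=2$. Agreement with Eq.~\eqref{eq:F} amounts to
\begin{equation}\label{eq:agree}
 (\psi_m\phi_n)'(x)=\frac12\int dt\,|t|\int dy\,e^{it(y-x)}\psi_m(y)\psi_n(y)
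\end{equation}
for $m\leq n$. This identity and its link with the Hilbert transform are
classical~\cite{Richter,LMKRR}. We include a verification for completeness.

For a Schwartz function $w$, let
$\mathcal Hw(x)=\mathrm{p.v.}\int dy\,w(y)/(x-y)$. The operator $\mathcal H$ is
the Fourier multiplier $-i\pi\,\mathrm{sgn}\,t$. It therefore reverses parity,
commutes with differentiation, and produces smooth functions that vanish at
infinity. Moreover, the right-hand side of Eq.~\eqref{eq:agree} is the derivative
of $\mathcal H(\psi_m\psi_n)$. For a polynomial $Q$,
\begin{equation}\label{eq:comm}
 Q\,\mathcal Hw-\mathcal H(Qw)=\int dy\,\frac{Q(x)-Q(y)}{x-y}\,w(y).
\end{equation}

Take $w=e^{-x^2/2}\psi_n$ and $\Phi=e^{x^2/2}\mathcal Hw$. Since $w$ is
orthogonal to polynomials of degree below $n$, Eq.~\eqref{eq:comm} with
$Q=e^{x^2/2}\psi_m$ gives $\psi_m\Phi=\mathcal H(\psi_m\psi_n)$ for $m\leq n$. It
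remains to see that $\Phi=\phi_n$.

The oscillator equation for $e^{x^2/2}w$ is equivalent to $(w'+2xw)'+2nw=0$. By
Eq.~\eqref{eq:comm}, $x\mathcal Hw-\mathcal H(xw)$ is constant, so $\mathcal Hw$
obeys the same equation as $w$. Thus $\Phi$ solves the oscillator equation, and
its parity is opposite to that of $\psi_n$. Finally, put
$h=\psi_n\Phi=\mathcal H(\psi_n^2)$. As $x\to\infty$, we have $h'\to0$,
$xh=1+\mathcal H(x\psi_n^2)\to1$ and $\psi_n'/(x\psi_n)\to-1$. The constant
Wronskian $\psi_n\Phi'-\psi_n'\Phi=h'-2h\psi_n'/\psi_n$ therefore equals $2$, and
$\Phi=\phi_n$.

\end{document}
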